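# Tight Bounds for Query Rewriting with Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study query rewriting for search advertising with budgets. Each query may use K rewrites and show d of the ads they reach, where K and d are part of the input. We determine the best guarantee of a polynomial-time algorithm, up to an arbitrarily small constant, in two settings.

In the first, queries arrive online in adversarial order, each is small relative to the budgets, and advertisers have free disposal. Unless NP = RP, the optimal competitive ratio of a randomized algorithm is

$$c^*=\min_{0\le y\le 1}\Big\{1-e^{-y}+(1-y)\big(1-e^{-e^{-y}}\big)\Big\}=0.6201\ldots$$

Not knowing the future and being limited to polynomial time each separately allow 1 − 1/e = 0.6321…. The two obstacles therefore compound, but only slightly.

In the second, traffic is known in advance, is indivisible, and may be as large as a budget. We give a randomized (1/2 − ε)-approximation and show that 1/2 + ε is NP-hard. This settles the weighted version of Malekian, Chang, Kumar, and Wang, who gave a ratio of 1/4.

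**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Query rewriting, AdWords, Online algorithms, Hardness of approximation

## 1. INTRODUCTION

A search engine must decide which ads to show for each query without knowing what will be searched next. When budgets are large, this problem is well understood: the optimal competitive ratio is 1 − 1/e for one ad per query [18, 10], and also for whole pages of ads [7]. The algorithms discount each ad according to its remaining budget and then pick the best page. They rely on being able to find that page.

**Query rewriting.** An ad server reaches its ads through keywords. It replaces the query by a few related keywords, called rewrites, and can show only ads that bid on them. Malekian, Chang, Kumar, and Wang [17] modeled this by a three-layer graph of queries, rewrites, and ads. In their model, finding the best page for one query contains maximum coverage, which is NP-hard to approximate beyond 1 − 1/e [9].

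With budgets there are thus two difficulties, one inside each query and one between queries. The known guarantees pay for both. Malekian et al. give a ratio of 1/4 for known traffic. Alaei, Makhdoumi, and Malekian [2] obtain $1-e^{-(1-1/e)}\approx 0.47$ for stochastic traffic and small bids. How much of this loss is necessary?

**Our contributions.** We answer this question for two versions of the problem.

In the *online version*, nothing is known about the traffic, and the rewrites of a query are chosen when it arrives. Suppose that no query uses more than an η fraction of a budget and that advertisers have free disposal. For every fixed ε > 0 we give a randomized polynomial-time algorithm with competitive ratio $c^*-\varepsilon-2\sqrt\eta$ (Theorem 8). Unless NP = RP, no such algorithm achieves $c^*+\varepsilon$, however large the budgets are, even with unit benefits (Theorem 9). The ratio 1 − 1/e of online ad allocation is therefore out of reach of efficient algorithms once ads are retrieved through rewrites. Still, most of it survives. For comparison, a primal–dual analysis that uses only the factor 1 − 1/e for each page gives about 0.502 (Appendix B).

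In the *weighted version* of [17], traffic is known and indivisible, and there is no assumption on its size. We give a randomized (1/2 − ε)-approximation (Theorem 11) and prove that 1/2 + ε is NP-hard even with one rewrite per query (Theorem 12). Here the two difficulties do not compound at all.

Both algorithms start from a relaxation of the single-query problem in which an ad of fractional value y is shown with probability nearly $1-e^{-y}$. The whole curve matters, and not just its worst ratio at y = 1.

### 1.1 Why is the online ratio below 1 − 1/e?

Suppose queries arrive in waves. In each wave the optimum exhausts the budgets of a hidden y fraction of the live ads, and those ads never appear again. An unrestricted algorithm can spend a y fraction of every live budget during the wave. An efficient one can be held to $1-e^{-y}$.

Tiny waves give the classical online lower bound, and computation costs nothing. A single wave with y = 1 gives the classical hardness result, and information costs nothing. Both yield 1 − 1/e. One wave with y ≈ 0.60 followed by tiny waves yields $c^*$. Our main task is to show that no input, with any benefits and any graph, is worse than this one.

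**Organization.** Section 2 reviews earlier work, and Section 3 defines the problems. Sections 4 and 5 treat the online and weighted versions, and Section 6 concludes. The Appendix proves one analytic inequality and records some variants.

## 2. RELATED WORK

**Query rewriting.** Our model is that of [17]. As in its weighted version, we do not limit the number of queries that share a rewrite. Alaei et al. [2] fix the rewrites of each query type before the stochastic traffic arrives. Our online version chooses rewrites at each arrival and allows adversarial traffic, so the two online models differ.

**Online allocation.** The ratio 1 − 1/e originates with Karp, Vazirani, and Vazirani [16]. It was extended to small bids in [18, 5], to free disposal in [10], and to whole pages in [7]. We borrow the decomposition by benefit level used in this literature (see [7, 8]) and the idea of replacing an advertiser's least valuable unit [10]. Feng and Niazadeh [11] solve a concave program at each stage of a batched allocation problem, as we do for each query.

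The closest work is that of Kapralov, Post, and Vondrák [15]. They combine Feige's theorem with the construction of [16] to show that online welfare maximization with coverage valuations cannot beat 1/2 unless NP = RP, so that the greedy algorithm is optimal. In our terms, their instances have unit budgets. Our hardness proof follows their method. For large budgets, both the worst instance and the optimal algorithm are different.

**Coverage and knapsacks.** The curve $1-e^{-y}$ is familiar from rounding coverage LPs [1]. Letting one side of a market propose and the other side resolve conflicts is standard for separable assignment [12]. Goemans and Pan [13] recently proved that independent sampling from the integral knapsack polytope preserves half of the value, and that this is tight. Section 5 uses their two main lemmas. We add the observation that smaller sampling probabilities suffice, and we turn their tight example into a hardness result.

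## 3. FORMULATION

The input graph has layers Q (queries), W (rewrites), and A (ads). We are also given positive integers K and d.

**Notation.**

- $\Gamma(q)\subseteq W$ is the set of candidate rewrites of q.
- $\Gamma(R)\subseteq A$ is the set of ads adjacent to a set R of rewrites.
- A *page* for q is a set $S\subseteq\Gamma(R)$ with $|S|\le d$, for some $R\subseteq\Gamma(q)$ with $|R|\le K$. Subsets of pages are pages.
- $L(a)$ is the budget of ad a. Showing a for q uses $T_q(a)$ units of it, and each unit has benefit $\beta_q(a)\ge0$.
- $h(y)=1-e^{-y}$.

In [17], $T_q(a)$ is the traffic of q and does not depend on a. Our algorithms allow such dependence, and our hardness results do not use it. A solution gives each query a page $S_q$, together with rewrites that reach it.

**Online version.** The ads and budgets are known. Queries arrive one at a time in an order fixed by an oblivious adversary. On arrival, q reveals its rewrites, their ads, $T_q$, and $\beta_q$, and it must be given a page. Under *free disposal*, each ad is credited with its $L(a)$ best units. The total benefit is therefore

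$$\sum_a\int_0^\infty\min\{L(a),X_a(\theta)\}\,d\theta,\qquad X_a(\theta)=\sum_{q:\ a\in S_q,\ \beta_q(a)>\theta}T_q(a).$$

An instance is *η-small* if $T_q(a)\le\eta L(a)$ for all q and a, where η < 1. When all benefits are 1 and $T_q(a)$ is a bid, this is the AdWords objective.

**Weighted version.** The whole instance is known. This is the integral ad allocator model of [17]: we require $\sum_{q:a\in S_q}T_q(a)\le L(a)$ for every a, and maximize $\sum_q\sum_{a\in S_q}T_q(a)\beta_q(a)$.

In either version, OPT denotes the offline optimum.

**Background.** We use four known results.

**Theorem 1** ([9]; see [15, Section 2]). *For every δ > 0, given a set system on n elements and an integer k, it is NP-hard to distinguish the following cases. Yes: some k sets cover all elements. No: for every j, any j sets cover at most $(h(j/k)+\delta)n$ elements.*

The statement in [15] has $1-(1-1/k)^j$ in place of $h(j/k)$ and requires $j\le c_0k$. Our form follows by taking $c_0\ge\ln(1/\delta)$ and k large, since bounded k can be handled by enumeration.

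**Theorem 2** (Label cover [3, 19]; see [9] for regularity). *For every δ > 0 there are a finite set Σ and an integer D for which the following is NP-hard. We are given a bipartite graph on (X, Z) in which every z ∈ Z has degree D, and a map $\pi_{xz}:\Sigma\to\Sigma$ for each edge. A labeling σ satisfies the edge xz if $\pi_{xz}(\sigma(x))=\sigma(z)$. Distinguish whether some labeling satisfies all edges or every labeling satisfies at most a δ fraction.*

Next, consider a knapsack of capacity L and items with nonnegative values v. Let $V(S,\ell)$ be the best value of a subset of S of size at most ℓ, and let $V(S)=V(S,L)$. For $e\in S$, put

$$\Delta_e(S)=\max_{0\le\ell\le L}\big(V(S,\ell)-V(S\setminus\{e\},\ell)\big).$$

Let P be the convex hull of the indicator vectors of the feasible sets.

**Lemma 3** ([13, Lemmas 2.1 and 2.3]). *If $e\in S'\subseteq S$, then $\Delta_e(S)\le\Delta_e(S')$. Moreover, $\sum_{e\in S}\Delta_e(S)\le V(S)$.*

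**Theorem 4** ([4]). *For fixed ε > 0, one can construct in polynomial time an extended formulation of a polytope $P^\varepsilon$ with $(1-\varepsilon)P^\varepsilon\subseteq P\subseteq P^\varepsilon$.*

## 4. ALGORITHMS FOR ONLINE VERSION

### 4.1 Warmup: Single query case

Without the limit d, the next lemma would follow from the usual coverage LP. With the limit, one rewrite may fill a whole page. We handle this by cutting rewrites into small bundles.

**Lemma 5.** *Fix ε > 0. For each query q, one can construct in polynomial time an extended formulation of a polytope $Y_q\subseteq[0,1]^A$ such that:*

1. *$Y_q$ contains the indicator vector of every page.*
2. *Given $y\in Y_q$, one can sample in polynomial time a page S, with its rewrites, such that $\Pr[a\in S]\ge(1-\varepsilon)h(y_a)$ for all a.*

*Proof.* A page never needs more than d rewrites, so assume K ≤ d. We use the following standard fact. If a vector in $[0,1]^A$ has sum at most an integer b, then systematic sampling produces a set of size at most b with exactly these marginals.

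Suppose first that $K\le(10/\varepsilon)^4$. For each $R\subseteq\Gamma(q)$ with $|R|\le K$, introduce variables $\lambda_R\ge0$ and $u_{Ra}\in[0,\lambda_R]$ for $a\in\Gamma(R)$. Require $\sum_R\lambda_R=1$, $\sum_au_{Ra}\le d\lambda_R$, and $y_a=\sum_Ru_{Ra}$. Sample R from λ, and then a page with marginals $u_{Ra}/\lambda_R$. This gives $\Pr[a\in S]=y_a\ge h(y_a)$.

Otherwise, let $b=\lceil d/\sqrt K\rceil$ and $J=K+\lceil\sqrt K\rceil$. Use variables $x_w\ge 0$ for $w\in\Gamma(q)$ and $u_{wa}\in[0,x_w]$ for $a\in\Gamma(w)$, subject to

$$\sum_wx_w\le J,\qquad\sum_au_{wa}\le bx_w,\qquad y_a=\sum_wu_{wa}\le1,\qquad\sum_ay_a\le d.$$

Given a page, assign each of its ads to one of its rewrites that reaches it, and let u be the indicator of this assignment. If w receives $n_w$ ads, set $x_w=\lceil n_w/b\rceil$. Then $\sum_wx_w\le K+d/b\le J$, which proves (1).

For (2), make K independent draws. Draw i picks rewrite w with probability $x_w/J$, and nothing with the remaining probability. It then picks a bundle $B_i\subseteq\Gamma(w)$ of size at most b with marginals $u_{wa}/x_w$. Let $C=\bigcup_iB_i$, and let S be a uniformly random subset of C of size $\min\{d,|C|\}$.

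Since $\Pr[a\in B_i]=y_a/J$ and h is concave,

$$\Pr[a\in C]\ge h(Ky_a/J)\ge(K/J)\,h(y_a)\ge(1-2K^{-1/2})\,h(y_a).$$

Given C, each of its ads is dropped with probability at most $(|C|-d)^+/d$. The sum $N_i=\sum_{j\ne i}|B_j|$ is independent of $B_i$, has mean at most d, and has variance at most bd. As $|C|\le b+N_i$,

$$\Pr[a\in C\setminus S]\le\sum_i\Pr[a\in B_i]\,\frac{\mathsf E(b+N_i-d)^+}{d}\le y_a\,\frac{b+\sqrt{bd}}{d}.$$

Now $b/d\le2K^{-1/2}$ and $y_a\le2h(y_a)$, so this is at most $8K^{-1/4}h(y_a)$. Hence $\Pr[a\in S]\ge(1-10K^{-1/4})h(y_a)\ge(1-\varepsilon)h(y_a)$. □

### 4.2 Pricing the remaining budget

Let

$$g(y)=h(y)+(1-y)\big(1-e^{-(1-h(y))}\big),$$

so that $c^*=\min_{[0,1]}g$. The minimum is attained near y = 0.6025. The proofs use only the numerical bounds $1/2<c^*\le g(0.6)<0.6202$.

Define μ by $\frac12e^{-\mu(1-\ln2)}=1-c^*$. The bounds above give $0<\mu<0.9$. The price of a unit of budget, of which a fraction r remains, is

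$$U(r)=\begin{cases}1-e^{-r},&0\le r\le\ln2,\\[2pt]1-\frac12e^{-\mu(r-\ln2)},&\ln2\le r\le1.\end{cases}$$

This function is increasing and 1-Lipschitz, with $U(0)=0$ and $U(1)=c^*$.

The next lemma says that no wave of Section 1.1 lets the adversary push the value below U. It is proved in Appendix A.

**Lemma 6.** *For all $r,y\in[0,1]$ and $r'=(r-h(y))^+$,*

$$r-r'\ \ge\ y\,U(r')+U(r)-U(r').$$

We also need a routine concentration bound.

**Lemma 7.** *If X is a sum of independent variables with values in $[0,\eta L]$, then $\mathsf E\min\{L,X\}\ge(1-\sqrt\eta)\min\{L,\mathsf EX\}$.*

*Proof.* By scaling X down we may assume $m=\mathsf EX\le L$. We have $\operatorname{Var}X\le\eta Lm$. If $m\ge L/2$, then $\mathsf E(X-L)^+\le\frac12\sqrt{\operatorname{Var}X}\le\sqrt\eta\,m$. Otherwise, $(X-L)^+\le(X-m)^2/(4(L-m))$ gives $\mathsf E(X-L)^+\le\eta m/2$. □

### 4.3 The general case

The amount h(y) is not additive in y, so we keep more state than the total spending of each ad. View the budget of a as an interval $[0,L(a))$ of *slots*. For each slot s and benefit level θ ≥ 0, keep a number $r_a(s,\theta)\in[0,1]$, initially 1. It represents the fraction of the slot not yet filled with benefit above θ. The *credit* of the slot is

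$$\alpha_a(s)=\int_0^\infty\big(c^*-U(r_a(s,\theta))\big)\,d\theta .$$

Credits start at zero and never decrease.

Suppose q is the i-th query. Let $m_q$ be the maximum of $T_q(a)\beta_q(a)$ over the ads that q can reach, and let $\delta_q=\varepsilon m_q/i^2$. Since $m_q\le\mathrm{OPT}$, we have $\sum_q\delta_q\le2\varepsilon\,\mathrm{OPT}$.

> **Algorithm ONLINE-REWRITE** (on the arrival of q)
>
> 1. For each ad a that q can reach, *select* a set $I_{qa}$ of slots of measure $T_q(a)$ with the lowest credits. Define
> $$p_{qa}(t)=\int_{I_{qa}}\int_0^{\beta_q(a)}U\big((r_a(s,\theta)-h(t))^+\big)\,d\theta\,ds.$$
> 2. Find $y_q\in Y_q$ such that, for all $y'\in Y_q$,
> $$\sum_ap_{qa}(y_{qa})\,(y'_a-y_{qa})\le\delta_q.$$
> 3. For $s\in I_{qa}$ and $\theta<\beta_q(a)$, replace $r_a(s,\theta)$ by $(r_a(s,\theta)-h(y_{qa}))^+$.
> 4. Show a page sampled from $y_q$ by Lemma 5, using fresh randomness.

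Each $p_{qa}$ is nonincreasing and $m_q$-Lipschitz. Step 2 is thus the approximate first-order condition for maximizing the concave function $\sum_a\int_0^{y_a}p_{qa}(t)\,dt$ over $Y_q$. The Frank–Wolfe method finds such a point with $O(|A|i^2/\varepsilon)$ linear optimizations [14].

The state is piecewise constant. For each ad, a query splits at most one interval of slots and adds at most one benefit level. The time per query is therefore polynomial in the input seen so far. We ignore errors from evaluating exponentials, since polynomially many bits make them negligible compared with $\delta_q$.

**Theorem 8.** *For every fixed ε > 0 there is a randomized polynomial-time online algorithm whose expected benefit on η-small instances is at least $(c^*-\varepsilon-2\sqrt\eta)\,\mathrm{OPT}$.*

*Proof.* We analyze ONLINE-REWRITE. Write $\bar p_{qa}=p_{qa}(y_{qa})$. Let $\alpha^q_a$ denote the credits just after q, and let $\alpha_a$ and $r_a$ denote the final state. Define the fractional benefit

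$$F=\sum_a\int_0^\infty\int_0^{L(a)}\big(1-r_a(s,\theta)\big)\,ds\,d\theta .$$

*The fractional benefit pays for prices and credits.* Integrate Lemma 6 over the pairs (s, θ) updated in Step 3. The increase in F due to the pair (q, a) is at least $y_{qa}\bar p_{qa}$ plus the increase in $\int\alpha_a$. Summing over all pairs,

$$F\ge\sum_{q,a}y_{qa}\bar p_{qa}+\sum_a\int\alpha_a(s)\,ds.\tag{1}$$

*Prices and credits cover the optimum.* Let $O_q$ be the optimal pages. For $a\in O_q$, let $\lambda_{qa}\in[0,1]$ be the fraction of the $T_q(a)$ units that count in the optimum, and put $\lambda_{qa}=0$ otherwise. Then

$$\mathrm{OPT}=\sum_{q,a}\lambda_{qa}T_q(a)\beta_q(a),\qquad\sum_q\lambda_{qa}T_q(a)\le L(a).$$

Since $\bar p_{qa}$ integrates U over the updated state, and $c^*-U\ge0$,

$$c^*T_q(a)\beta_q(a)\le\bar p_{qa}+\int_{I_{qa}}\alpha^q_a(s)\,ds.\tag{2}$$

Step 2, with y′ the indicator of $O_q$, gives

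$$\sum_a\lambda_{qa}\bar p_{qa}\le\sum_ay_{qa}\bar p_{qa}+\delta_q.\tag{3}$$

To bound the credit terms, fix a. Let τ be the largest credit that any slot of a has at a moment when it is selected, before the update. If a slot is selected by q and again later, then $\alpha^q_a(s)\le\tau$. So only the last selection of a slot can leave it with credit above τ. Using $\alpha^q_a\le\tau+(\alpha^q_a-\tau)^+$, we obtain

$$\sum_q\lambda_{qa}\int_{I_{qa}}\alpha^q_a\ \le\ \tau L(a)+\int(\alpha_a-\tau)^+\ =\ \int\max\{\alpha_a,\tau\}.$$

When a slot of credit τ was selected, all unselected slots had credit at least τ. Those slots have measure at least $(1-\eta)L(a)$. Hence $\int\alpha_a\ge(1-\eta)\tau L(a)$, and the slots with final credit below τ have measure at most $\eta L(a)$. It follows that

$$\sum_q\lambda_{qa}\int_{I_{qa}}\alpha^q_a\ \le\ \int\alpha_a+\eta\tau L(a)\ \le\ \frac1{1-\eta}\int\alpha_a.\tag{4}$$

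Multiply (2) by $\lambda_{qa}$, sum, and apply (3), (4), and (1). This gives

$$c^*\,\mathrm{OPT}\le\frac F{1-\eta}+2\varepsilon\,\mathrm{OPT}.$$

*The sampled pages realize the fractional benefit.* The vectors $y_q$ do not depend on the random choices in Step 4, so the pages are independent. For every a and θ, Step 3 and Lemma 5 give

$$\int\big(1-r_a(s,\theta)\big)ds\le\min\Big\{L(a),\sum_{q:\beta_q(a)>\theta}T_q(a)h(y_{qa})\Big\}\le\frac{\min\{L(a),\mathsf EX_a(\theta)\}}{1-\varepsilon}.$$

By Lemma 7, the expected benefit is at least $(1-\varepsilon)(1-\sqrt\eta)F$. This is at least

$$(1-\varepsilon)(1-\sqrt\eta)(1-\eta)(c^*-2\varepsilon)\,\mathrm{OPT}.$$

Rescaling ε completes the proof. □

### 4.4 A matching hardness result

**Theorem 9.** *Fix ε > 0 and an integer L ≥ 1. Unless NP = RP, no randomized polynomial-time online algorithm is $(c^*+\varepsilon)$-competitive, even when all traffic and benefits equal 1 and all budgets equal L.*

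*Proof.* Choose integer constants $1\le i<N$ and δ > 0 such that y = i/N satisfies

$$g(y)+\delta+\frac{1+\ln N}N\le c^*+\frac\varepsilon2.$$

Take an instance of Theorem 1. Put K = ik and M = N − i. By replicating elements, assume that K divides n.

The ads form N groups, each a copy of the n elements. Let d = Nn. Every group has two kinds of rewrites. Its *set rewrites* are copies of the given sets. Its *block rewrites* are the parts of a fixed partition of the group into K blocks of size n/K.

Order the groups uniformly at random as $G_1,\dots,G_N$. The queries arrive in waves of L queries each.

- In the first wave, the candidates are the set rewrites of all groups.
- Then come waves j = M, M − 1, …, 1. In wave j, the candidates are the block rewrites of $G_1,\dots,G_j$.

In the Yes case, each query of the first wave can cover $G_{M+1},\dots,G_N$, and each query of wave j can cover $G_j$. So OPT = NnL for every ordering.

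Consider any online algorithm in the No case. By the concavity of h, any ik set rewrites cover at most $Nn(h(y)+\delta)$ ads. The first wave is served independently of the ordering. It therefore puts expected load at most $(h(y)+\delta)nL$ on each $G_m$.

Wave j puts total load at most nL on $G_1,\dots,G_j$. Given everything revealed so far, the order of these groups is uniform. So each of them receives expected load at most nL/j in this wave.

The benefit from a group is at most its load and at most nL. Hence the expected benefit, divided by NnL, is at most

$$h(y)+\delta+\frac1N\sum_{m=1}^M\min\Big\{1-h(y),\ \sum_{j=m}^M\frac1j\Big\}.$$

We have $\sum_{j=m}^M1/j\le1/m+\ln(M/m)$. Also, for r ≥ 0,

$$\sum_{m=1}^M\min\{r,\ln(M/m)\}\le M\int_0^1\min\{r,\ln(1/x)\}\,dx=M(1-e^{-r}).$$

The normalized expected benefit is therefore at most $g(y)+\delta+(1+\ln N)/N\le c^*+\varepsilon/2$.

A $(c^*+\varepsilon)$-competitive algorithm has normalized expected benefit at least $c^*+\varepsilon$ in the Yes case. Running it $O(\varepsilon^{-2})$ times on independent orderings distinguishes the cases. Thus NP ⊆ BPP, which implies NP = RP. □

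## 5. ALGORITHMS FOR WEIGHTED VERSION

Each ad is now a knapsack. Its items are the queries, with sizes $T_q(a)$ and values $T_q(a)\beta_q(a)$. Goemans and Pan [13] show that sampling each item with probability $x_e$, for $x\in P$, preserves half of the value. Lemma 5 supplies only about $h(x_e)$. A small change in their argument shows that even less is enough.

**Lemma 10.** *Let $x\in P$. Let R contain each item e independently with probability $z_e\ge x_e/(1+x_e)$. Then $\mathsf E\,V(R)\ge\frac12\,v\cdot x$.*

*Proof.* Let O be a feasible set. Add the items of $O\setminus R$ to R one at a time. By Lemma 3, adding e increases V by at most $\Delta_e(R\cup\{e\})$. Thus

$$v(O)\le V(R\cup O)\le V(R)+\sum_{e\in O\setminus R}\Delta_e(R\cup\{e\}).$$

The variable $\Delta_e(R\cup\{e\})$ is independent of whether $e\in R$. Let $M_e$ be its mean. Average over R and over an independent random feasible set O with marginals x. Since $x_e(1-z_e)\le z_e$,

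$$v\cdot x\le\mathsf EV(R)+\sum_ex_e(1-z_e)M_e\le\mathsf EV(R)+\sum_ez_eM_e.$$

The last sum equals $\mathsf E\sum_{e\in R}\Delta_e(R)$, which is at most $\mathsf EV(R)$ by Lemma 3. □

Let $P_a$ be the knapsack polytope of ad a, and let $P_a^\varepsilon$ be its relaxation from Theorem 4.

> **Algorithm BUDGET-REWRITE**
>
> 1. Maximize $\sum_{q,a}T_q(a)\beta_q(a)y_{qa}$ subject to $(y_{qa})_a\in Y_q$ for all q and $(y_{qa})_q\in P_a^\varepsilon$ for all a.
> 2. Independently for each q, sample rewrites and a page by Lemma 5.
> 3. For each a, find a (1 − ε)-optimal knapsack solution among the queries whose pages contain a. Remove a from the other pages.

**Theorem 11.** *For every fixed ε > 0, the weighted version has a randomized polynomial-time (1/2 − ε)-approximation.*

*Proof.* Assume ε < 1/2. The LP has polynomial size, and its value is at least OPT. The output is feasible because subsets of pages are pages.

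Fix a and put $x_q=(1-2\varepsilon)y_{qa}$. Since $P_a$ is down-closed, $x\in P_a$. As $y_{qa}\le1$ and $h(t)\ge t/(1+t)$,

$$\frac{x_q}{1+x_q}\le\frac{1-2\varepsilon}{1-\varepsilon}\cdot\frac{y_{qa}}{1+y_{qa}}\le(1-\varepsilon)h(y_{qa}).$$

So Lemma 10 applies to the set of queries that request a in Step 2. Summing over a, the expected benefit is at least $\frac12(1-\varepsilon)(1-2\varepsilon)\,\mathrm{OPT}$. Rescale ε. □

In the tight example of [13], one large item competes with many small items that are rarely used, but are then used together. We use label cover to hide the choice of rewrites that brings the small items together.

**Theorem 12.** *For every ε > 0, it is NP-hard to approximate the weighted version within 1/2 + ε, even when K = 1 and all budgets are equal.*

*Proof.* Fix a large integer m, put $k=m^3$, and take an instance of Theorem 2 with $\delta=m^{-3}$.

Create an ad for each tuple $(z,x_1,\dots,x_k,\phi)$, where $x_1,\dots,x_k$ are neighbors of $z\in Z$, with repetition allowed, and $\phi:\Sigma\to\{1,\dots,m\}$. There are polynomially many ads. Each has budget k. Let K = 1 and d = |A|. There are two kinds of queries.

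- One *heavy* query has traffic k and benefit 1/k per unit. Its only rewrite reaches every ad.
- For each $x\in X$ and $i\le k$, a *light* query (x, i) has traffic 1 and benefit m/k. It has one rewrite for each $\sigma\in\Sigma$. This rewrite reaches the ads with $x_i=x$ and $\phi(\pi_{xz}(\sigma))=1$.

We may assume that every query uses a rewrite. Let $\sigma_i(x)$ be the choice of (x, i). If an ad is reached by N light queries, then N ≤ k, and its optimal benefit is $\max\{1,mN/k\}$.

Pick an ad uniformly at random and write $\ell_i=\pi_{x_iz}(\sigma_i(x_i))$. Then N counts the indices i with $\phi(\ell_i)=1$.

If some labeling satisfies all edges, use it for every $\sigma_i$. All the $\ell_i$ then coincide. Hence N = k with probability 1/m, and N = 0 otherwise. The average benefit is 2 − 1/m.

In the other case, $\Pr[\ell_i=\ell_j]\le\delta$ for $i\ne j$. To see this, label X by $\sigma_i$, and label each z by $\pi_{xz}(\sigma_j(x))$ for a random neighbor x. The expected fraction of satisfied edges is exactly $\Pr[\ell_i=\ell_j]$.

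Consequently, the indicators of the events $\phi(\ell_i)=1$ have mean 1/m and pairwise covariance at most δ/m. The variable mN/k has mean 1 and variance at most $m/k+m\delta=2/m^2$. The average benefit is therefore at most $1+\sqrt2/m$.

The ratio between the two cases tends to 1/2 as m grows. □

## 6. CONCLUSIONS

Under standard complexity assumptions, the best polynomial-time ratio for query rewriting is $c^*=0.6201\ldots$ for small adversarial queries with free disposal, and 1/2 for known indivisible traffic of arbitrary size. Both follow from the curve $1-e^{-y}$ for a single query.

Our results are worst-case bounds. The hardness proofs need d to grow with the input, and the online one also needs K to grow. We do not know the optimal online ratio for a fixed budget L > 1. We also do not know the threshold of the weighted version when each rewrite may serve only a few queries.

## APPENDIX

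## A. PROOF OF LEMMA 6

Put $z=h(y)$, so that $y=-\ln(1-z)\ge z$. If z ≥ r, the claim is $r\ge U(r)$, which holds. The case z = 0 is also immediate. So assume 0 < z < r. With $\bar U=1-U$, the claim becomes

$$\bar U(r)\ge y-z+(1-y)\,\bar U(r-z).\tag{5}$$

We first show that

$$1-(1-y)e^z\ge2(y-z).\tag{6}$$

The difference of the two sides is $1-(1-z)e^z-(y-z)(2-e^z)$. The power series give $1-(1-z)e^z\ge z^2/2$ and $y-z\le z^2/(2(1-z))$. Since $2-e^z\le1-z$, inequality (6) follows.

**Case 1: r ≤ ln 2.** Here (5) reads $e^{-r}(1-(1-y)e^z)\ge y-z$. This follows from (6) and $e^{-r}\ge1/2$.

**Case 2: r − z ≤ ln 2 < r.** The right side of (5) is G(r), where

$$G(s)=y-z+(1-y)e^{z-s}.$$

This function is log-convex in s. By (6), $G(\ln2)\le1/2=\bar U(\ln2)$. By the definition of $c^*$,

$$G(1)=1-g(y)\le1-c^*=\bar U(1).$$

Since $\ln\bar U$ is linear on $[\ln2,1]$, we have $G\le\bar U$ on this interval.

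**Case 3: r − z > ln 2.** Then $z<z_0:=1-\ln2<0.307$. Put $u=\bar U(r-z)$, so that $\bar U(r)=ue^{-\mu z}$. Inequality (5) is equivalent to

$$e^{-\mu z}-1+z\ \ge\ (y-z)\,(1/u-1).\tag{7}$$

We bound the three expressions in turn.

- Since μ < 0.9 and $e^{-t}\ge1-t+t^2/2-t^3/6$, the left side is at least $0.1z+0.405z^2-0.1215z^3\ge0.1z+0.36z^2$.
- The ratio $(y-z)/z^2$ increases with z and equals 0.633… at $z_0$. So $y-z\le0.64z^2$.
- Since r ≤ 1, we have $1/u-1\le2e^{0.9(z_0-z)}-1$. This bound is convex in z. It equals 1.636… at z = 0 and 1 at $z=z_0$, so it is at most $1.64-2z$ on $[0,z_0]$.

It remains to check that $0.1/z+0.36\ge0.64(1.64-2z)$, that is, $0.1/z+1.28z\ge0.6896$. The left side is at least $2\sqrt{0.128}>0.71$. This proves (7). □

## B. VARIANTS

**Online, with unrestricted computation.** The proof of Theorem 8 works for any nondecreasing Lipschitz functions h and U with $h(0)=U(0)=0$ that satisfy Lemmas 5 and 6. It gives the ratio U(1).

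If $Y_q$ is the exact convex hull of the pages, we may take $h(y)=y$ and $U(r)=1-e^{-r}$. Lemma 6 then follows from $U(r)\le r$ and $(1-y)e^y\le1$, and we recover the ratio 1 − 1/e of [7]. For fixed K, this takes polynomial time by the first case of Lemma 5.

If we use only $h(y)=\gamma y$, with $\gamma=1-1/e$, rescaling gives $U(r)=\gamma(1-e^{-r/\gamma})$ and $U(1)\approx0.502$.

**Offline, with small queries.** For the objective of the online version with all queries known, maximize $\sum T_q(a)\beta_q(a)y_{qa}$ subject to $y_q\in Y_q$ and $\sum_qT_q(a)y_{qa}\le L(a)$. The optimum is feasible because the convex hull of the pages is down-closed. Sample the pages independently by Lemma 5. Since $h(y)\ge(1-1/e)y$ on [0, 1], Lemma 7 gives the ratio $(1-\varepsilon)(1-\sqrt\eta)(1-1/e)$. By Theorem 1, the constant 1 − 1/e is optimal already for one query.

**Matroid constraints on rewrites.** Suppose there is no limit d, and the rewrites of q must be independent in a matroid given by an oracle. Let $Y_q$ consist of all $y\in[0,1]^A$ such that $y_a\le\sum_{w:a\in\Gamma(w)}x_w$ for some x in the matroid polytope. Swap rounding [6] leaves a uncovered with probability at most $\prod_{w:a\in\Gamma(w)}(1-x_w)\le e^{-y_a}$. Both properties in Lemma 5 hold, and the ellipsoid method replaces the explicit LP. Theorems 8 and 11 therefore extend to this setting. They remain tight, since our hard instances use uniform matroids and no page limit.
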